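# Dithered Taming: Metropolis-Adjusted Langevin Sampling at the $d^{1/3}$ Rate from Every Starting Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Score taming is meant to give the Metropolis-adjusted Langevin algorithm (MALA) protection against sticking at no cost to its $d^{-1/3}$ proposal variance. We show that taming alone cannot do both. From an arbitrary start, the best mixing exponent of the recent TamedMALA sampler is $1/2$, the classical transient exponent of MALA. We then break this barrier. At each iteration we add to the tamed score a *dither*: a small random function, shared by all coordinates, of the same order as the critical taming term. The resulting chain is reversible and time-homogeneous, has a fixed proposal variance $\ell^2d^{-1/3}$, and uses one gradient per step. Its acceptance probability is bounded below at every point of $\mathbb R^d$, uniformly in $d$. From any point $x$ it reaches total variation error $\eta$ in

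$$O\big(d^{1/6}\|x\|_\infty+d^{1/3}\log d\,\log(1/\eta)\big)$$

steps. The target need not be log-concave, of product form, or have a Lipschitz score. The theorem covers Gaussian, quartic, sextic and double-well products, and the Ginzburg–Landau model throughout its high-temperature phase. The gain comes from redrawing the dither: on these products, every individual kernel in the mixture sticks for a superpolynomial time.

## 1 Introduction

MALA has two dimensional exponents. In equilibrium, a regular product target allows a proposal variance $\delta$ of order $d^{-1/3}$ (Roberts & Rosenthal, 1998). Out of equilibrium, even a standard Gaussian can force $\delta$ down to order $d^{-1/2}$ (Christensen et al., 2005). There is also a separate failure in the tails. If the score $g=\nabla\log\pi$ grows superlinearly, a chain started far out rejects almost everything (Roberts & Tweedie, 1996).

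Taming addresses the tail failure. TamedMALA (Anonymous, 2026) replaces $g_i$ by $g_i/\sqrt{1+\delta g_i^2/c^2}$. That paper shows that this modification is critical: it enters the Hastings ratio at the same order as MALA's own error. In equilibrium it therefore keeps the exponent $1/3$ and loses a constant. Recovery from large scores is demonstrated there by experiment. The transient failure remains, however. At its stationary scaling, TamedMALA started at the mode of a Gaussian waits $\exp(\Omega(d^{1/3}))$ iterations for its first move (Appendix B). The question behind score taming is thus still open: *can a sampler with frozen parameters and one gradient per step keep the $d^{-1/3}$ scaling and never stick?*

We show that it can, by using the score

$$\boxed{\widetilde g_i=\frac{g_i}{\sqrt{1+\delta g_i^2/c^2}}-\delta\,\xi_i(x),}\tag{1}$$

where $\xi$ is a random field that is redrawn at every step.

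The mechanism is as follows. In equilibrium, a perturbation of the score at the critical order changes the log Hastings ratio by $O(1)$. Out of equilibrium, it changes the ratio by order $\delta^2d\asymp d^{1/3}$, which is also the size of the error that causes sticking. This change is linear in $\xi$. Hence the dither does not have to cancel the error. It only has to overshoot in the right direction, and random signs do so with probability bounded below.

We prove three results. First, the dithered chain mixes at the $d^{1/3}$ rate from every starting point (Theorem 4.3). Second, undithered TamedMALA mixes from every starting point at the $d^{1/2}$ rate, and no tuning of its family improves this exponent (Theorem 4.4). Third, freezing the dither destroys the gain (Proposition 4.5). Both upper bounds come from an entropy inequality that turns a lower bound on acceptance, however small the constant, into contraction at rate $\delta$.

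## 2 Related Work and Positioning

**Taming and robust proposals.** Truncated and tamed drifts go back to Roberts & Tweedie (1996), Atchadé (2006) and Brosse et al. (2019). Livingstone & Zanella (2022) pursue the same goal with the Barker proposal. We take from Anonymous (2026) the tamer, its drift–noise balance, and the critical order of a perturbation.

**Transient scaling.** The $d^{-1/2}$ law was found by Christensen et al. (2005) and developed by Jourdain et al. (2014) and Kuntz et al. (2018). Jourdain et al. observed, for MALA on products, that the transient regime depends on the sign of the quantity we write as $\mathcal Sh$ below. The dither randomizes that sign. Its effect is measured by a Stein discrepancy in the sense of Gorham & Mackey (2015) and Liu et al. (2016), with the coordinates of one state in the role of the sample.

**Mixing bounds.** For smooth, strongly log-concave targets, MALA mixes in $\widetilde O(d^{1/2})$ steps from a warm start (Chewi et al., 2021; Wu et al., 2022). Chewi et al. obtain $d^{1/3}$ for a warm-started Gaussian. Lee et al. (2021) show that cold starts can be polynomially worse. Qin (2026) obtains a spectral gap of order $d^{-1/2}$, up to logarithms, by randomizing the step size. For Metropolized kinetic Langevin, the exponent is $3/4$ from cold starts (Bou-Rabee & Oberdörster, 2024) and $1/4$ from a set of starts of high equilibrium probability (Oberdörster, 2026). These bounds assume a Lipschitz score. We know of no earlier bound with exponent below $1/2$ from every start for a time-homogeneous, one-gradient Metropolis chain.

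**Higher-order proposals.** The Hastings error can be reduced using higher derivatives or more gradient evaluations (Fathi & Stoltz, 2017; Durmus et al., 2017; Dobson et al., 2026). Cold starts can also be avoided by first running a different algorithm (Altschuler & Chewi, 2024). Our chain needs neither.

## 3 Method

Let $\pi\propto e^{-V}$ on $\mathbb R^d$. Write $v=\nabla V=-g$, $H=\nabla^2V$ and $\langle y\rangle=(1+|y|^2)^{1/2}$.

Each coordinate has a *feature* $u_i(x)\in\mathbb R^m$, such as $g_i$, or $x_i$, or the values of $x$ near site $i$. Fix a finite or countable *dictionary* of functions $\phi_n:\mathbb R^m\to\mathbb R$. Fix also an amplitude $A$, an exponent $M$ and a probability $\varpi\in(0,1]$. One iteration from $x$ has three steps.

1. With probability $1-\varpi$, set $\xi=0$. Otherwise draw independent uniform signs $\varsigma_n$ and set
$$\xi_i(\cdot)=\frac{A\sum_n\varsigma_n\phi_n(u_i(\cdot))}{1+\delta\langle u_i(\cdot)\rangle^M}.\tag{2}$$
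2. Propose $Y=x+\frac\delta2\widetilde g(x)+\sqrt\delta\,Z$, with $\widetilde g$ from (1) and $Z\sim N(0,I_d)$.
3. Apply the Metropolis–Hastings test, using the same field $\xi$ in both proposal densities.

All coordinates share the same signs. The denominator in (2) switches the dither off where the features are very large.

Let $Q_\xi$ and $P_\xi$ be the proposal and Metropolis kernels for a given field, and let $P=\mathbb E_\xi P_\xi$. Each $P_\xi$ is $\pi$-reversible, so $P$ is too. The kernel $P_0$ is TamedMALA. The Dirichlet form of $P$ is at least $1-\varpi$ times that of $P_0$, so the stationary cost of dithering can be made as small as desired.

## 4 Theory

All constants in the two assumptions below are independent of $d$. Each site $i$ has a neighbourhood $N(i)\ni i$ of size at most $K$, with $j\in N(i)$ if and only if $i\in N(j)$. Put $R_i(x)=\max_{j\in N(i)}\langle x_j\rangle$.

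**Assumption 4.1** (Local confining target)**.** *The potential $V$ is smooth and $v_i$ depends only on $x_{N(i)}$. For some $q\ge1$,*

$$|v_i|\le KR_i^q,\qquad |\nabla^lv_i|\le KR_i^{q-1}\ \ (1\le l\le6),\qquad \operatorname{sgn}(x_i)v_i\ge K^{-1}|x_i|^q-KR_i^{q-1}.$$

*Moreover $H\succeq-KI$, and $\pi$ satisfies the log-Sobolev inequality $\mathrm{KL}(\mu\|\pi)\le K\int|\nabla\log(\mu/\pi)|^2d\mu$.*

For a vector field $f$, let $\mathcal S_if=\partial_if_i-v_if_i$ and $\mathcal Sf=\sum_i\mathcal S_if$. Define

$$h_i=\frac{v_i^3}{2c^2}+\frac14\big(Hv-\nabla\operatorname{tr}H\big)_i.\tag{3}$$

**Assumption 4.2** (Features and dictionary)**.** *Each $u_i$ is smooth and depends only on $x_{N(i)}$. For some $a\ge1$, $b\ge0$ and all $0\le l\le6$,*

$$K^{-1}R_i^a\le\langle u_i\rangle\le KR_i^a,\qquad|\nabla^lu_i|\le K\langle u_i\rangle,\qquad\sum_n|\nabla^l\phi_n(u)|\le K\langle u\rangle^b,$$

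*and the series converges locally uniformly. There is a fixed sequence $\beta$ with $\|\beta\|_2<\infty$ such that $h_i=\sum_n\beta_n\phi_n(u_i)$ for every $i$.*

The last condition asks that $h_i$ be the same function of the features at every site. The sampler is not given this function. Section 5 checks both assumptions in examples.

### 4.1 Mixing at the stationary scale from every state

Let $\Delta$ be the negative log Hastings ratio. At a state with bounded coordinates,

$$\mathbb E_Z\Delta=\frac{\delta^2}2\,\mathcal S(h-\xi)(x)+O(\delta^3d).\tag{4}$$

In equilibrium $\mathcal Sh$ has mean zero. Elsewhere it can be of order $d$, which is the source of the transient exponent.

Ignore for a moment the denominator in (2), and put $y_n=\mathcal S(\phi_n(u_\cdot))(x)$. Then $\mathcal Sh=\sum_n\beta_ny_n$ and $\mathcal S\xi=A\sum_n\varsigma_ny_n$. If $A\ge2\|\beta\|_2$, the second sum is at least the first with probability at least $3/32$, whatever the vector $y$ is.

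Write $t_{\rm mix}(x,\eta)=\min\{n:\|P^n(x,\cdot)-\pi\|_{\rm TV}\le\eta\}$.

**Theorem 4.3** (Dithered taming)**.** *Let Assumptions 4.1 and 4.2 hold. Fix any $c,\ell>0$, $\varpi\in(0,1]$, $A\ge2\|\beta\|_2$ and $M\ge M_0(q,a,b)$. Set $\delta=\ell^2d^{-1/3}$. There is a constant $C$, independent of $d$, such that for all $d\ge C$, all $x\in\mathbb R^d$ and all $\eta\le1/4$, the acceptance probability at $x$ is at least $1/C$ and*

$$\boxed{t_{\rm mix}(x,\eta)\le C\big(d^{1/6}\|x\|_\infty+d^{1/3}\log d\,\log(1/\eta)\big).}\tag{5}$$

The first term is a travel time. It is unavoidable for a drift–noise balanced tamer, since a coordinate then moves by $O(\sqrt\delta)$ per step in expectation. For $\|x\|_\infty\le d^{1/6}$ it is absorbed by the second term, even if all $d$ coordinates are that large. No smallness is required of $\ell$, so $\ell$ and $c$ may be tuned for stationary efficiency.

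### 4.2 Taming alone has exponent $1/2$

Call a modified score *shrinking* if $\widetilde g_i=\lambda_i(x)g_i$ with $0\le\lambda_i\le1$. This includes MALA, truncated MALA and every member of the family in Anonymous (2026), with any block size.

**Theorem 4.4** (The transient barrier)**.**

*(i) Under Assumption 4.1 alone, TamedMALA with any fixed $c,\ell>0$ and $\delta=\ell^2d^{-1/2}$ satisfies, for all $d\ge C$, $x\in\mathbb R^d$ and $\eta\le1/4$,*
$$t_{\rm mix}(x,\eta)\le C\big(d^{1/4}\|x\|_\infty+d^{1/2}\log d\,\log(1/\eta)\big).$$

*(ii) Let $\pi=N(0,I_d)$ with $d$ large. For every shrinking score and every $\delta>0$, we have $t_{\rm mix}(0,1/4)\ge\frac1{14}\sqrt{d/\log d}$. MALA with any scheduled or random step sizes, chosen independently of the chain, needs at least $\sqrt d/10$ steps from $0$.*

### 4.3 The dither must be redrawn

**Proposition 4.5** (Frozen dithers stick)**.** *In Theorem 4.3, let $V(x)=\sum_iV_1(x_i)$ and $u_i=u(x_i)$, with $V_1$, $u$ and the dictionary independent of $d$. Freeze the numerator of (2) at a fixed function $\Xi$, given by one sign pattern or equal to zero. Suppose that $\Xi(u_i)\not\equiv h_i$. Then there is $y\in\mathbb R$ such that the acceptance probability at $(y,\dots,y)$ is $O(d^{-n})$ for every $n$.*

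For a polynomial $V_1$ with $u_i=x_i$ and a monomial dictionary, the hypothesis holds for every kernel in the mixture. Indeed $h\neq0$, and no coefficient of $h$ equals $\pm A$.

**Proof overview.** Appendix A proves both upper bounds together, in four steps.

1. We extend (4) to an inequality on all of $\mathbb R^d$. The tamer supplies a negative term that absorbs every remainder, and acceptance is then bounded below.
2. We show that the accept–reject step cannot undo the inward drift. This gives recovery from the tails.
3. We contract relative entropy from $O(d\log d)$ to $O(1/\delta)$.
4. We finish with a conductance-profile bound.

Appendix B proves the lower bounds.

## 5 Examples

**Polynomial products.** Let $V_1$ be a polynomial of even degree $q+1$ with positive leading coefficient. Take $u_i=x_i$ and the monomials of degree at most $3q$. The log-Sobolev inequality holds because $V_1$ is a bounded perturbation of a strongly convex function and the inequality tensorizes. For the standard Gaussian, $h_i=x_i/4+x_i^3/(2c^2)$, so two random signs per iteration suffice.

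**General products.** Let $V_1$ satisfy Assumption 4.1 and have all derivatives of polynomial growth. With $u_i=x_i$, the dictionary of Appendix C satisfies Assumption 4.2. It depends on $V_1$ only through a growth exponent. If $\inf V_1''>0$, then $h_i$ is also a smooth function of $g_i$ with derivatives of polynomial growth. One may then take $u_i=g_i$ and $a=q$, so that (1) is a random tamer that sees only the score.

**Ginzburg–Landau.** On a discrete torus of fixed dimension with $d$ sites, let

$$V(x)=\sum_i\Big(\frac\lambda4x_i^4+\frac\nu2x_i^2\Big)+\frac J2\sum_{i\sim j}(x_i-x_j)^2,\qquad\lambda,J>0,\quad\nu\in\mathbb R.$$

Take $q=3$, let $N(i)$ be the lattice ball of radius two, and set $u_i=x_{N(i)}$. Use the monomials of degree at most nine. The log-Sobolev constant is bounded whenever the susceptibility is (Bauerschmidt & Dagallier, 2024), including in the nonconvex range $\nu<0$. The dictionary is finite, so an iteration costs $O(d)$ operations.

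**Inhomogeneous models.** Suppose Assumption 4.1 holds and the $v_i$ are polynomials with bounded, site-dependent coefficients. Enlarge the neighbourhoods to radius two. Let $u_i$ list the coordinates and the coefficients near $i$, padded with zeros. Then $h_i$ is a fixed polynomial in $u_i$, and Theorem 4.3 applies.

## 6 Discussion and Limitations

Anonymous (2026) shows that critical taming can only lower efficiency on regular targets in equilibrium. Our results show that a perturbation of the same order, given a random sign, saves a factor $d^{1/6}$ out of equilibrium, up to logarithms. The tamer controls large coordinates. The dither controls the accumulated error of many moderate ones.

The scope has limits. We treat smooth targets with bounded-degree interactions, so singular scores and dense interactions are excluded. Theorem 4.3 needs features that determine $h_i$, and for an inhomogeneous model these must carry site information. The constants are not optimized, and we report no experiments. Finally, the theorem concerns the mixing of a fixed exact chain. It does not claim optimal query complexity among all sampling algorithms.

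## 7 Conclusion

The $d^{-1/2}$ transient scaling is not forced by Metropolis adjustment, by Gaussian proposals, or by a budget of one gradient per step. Taming leaves it in place, and a random perturbation at the critical order removes it. One fixed kernel then recovers from every state and mixes with MALA's stationary exponent.

## A Proof Details

We treat the *dithered* case (Theorem 4.3) and the *plain* case (Theorem 4.4(i)) together. The positive constants $C$ and $\kappa$ may change from line to line. They do not depend on $d$, the state or the signs. Throughout, $d$ is large and $\varepsilon=\sqrt\delta$.

### A.1 One-site expansion

Let $\rho_i$ be the maximum of $\langle x_j\rangle$ over sites within distance three of $i$ in the neighbourhood graph. Each $j$ attains this maximum for at most $K^3$ sites. Hence

$$\sum_if(\rho_i)\le K^3\sum_jf(\langle x_j\rangle)\qquad\text{for every }f\ge0.\tag{6}$$

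In the dithered case, put

$$\theta_i=\frac{\delta\langle u_i\rangle^M}{1+\delta\langle u_i\rangle^M},\qquad\psi_i=(1-\theta_i)h_i.$$

In the plain case, put $\theta_i=1$ and $\psi=\xi=0$. Assumption 4.2 and the chain rule give $|\nabla\theta_i|\le C\theta_i$ and

$$|\nabla^l\xi_i|+|\nabla^l\psi_i|\le\frac{C\langle u_i\rangle^{b+6}}{1+\delta\langle u_i\rangle^M}\le CR_i^{a(b+6)},\qquad0\le l\le6.\tag{7}$$

With $\tau(s)=s/\sqrt{1+s^2/c^2}$, define the fields

$$s_i=\varepsilon v_i,\qquad t_i=\tau(s_i)+\varepsilon^3\xi_i,\qquad r_i=s_i-t_i.$$

The proposal is $Y=x+\varepsilon w$ with $w=Z-t(x)/2$. Unprimed fields are evaluated at $x$ and primed fields at $Y$. The Gaussian densities give

$$\Delta=V(Y)-V(x)-\tfrac12w\cdot(t+t')+\tfrac18(|t'|^2-|t|^2).\tag{8}$$

Set

$$\bar s_i=\int_0^1s_i(x+z\varepsilon w)\,dz,\qquad T_i=\frac{\varepsilon^3}{24}\sum_{j\in N(i)}\big(t_i\partial_j^2v_i-t_j\partial_i^2v_j\big).$$

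Then $V(Y)-V(x)=w\cdot\bar s$ and $\sum_iT_i=0$. Thus $\Delta=\sum_i\Delta_i$, where $\Delta_i=w_ir_i+E_i$ and

$$E_i=w_i\Big(\bar s_i-\frac{s_i+s_i'}2\Big)+\frac12w_i(r_i'-r_i)+\frac18(t_i'^2-t_i^2)-T_i.\tag{9}$$

Note that $E_i$ depends on $Z$ only through $Z_{N(i)}$. In A.1–A.3, $\mathbb E$ averages over $Z$ with $x$ and $\xi$ fixed.

**Lemma A.1.** *There is $k\ge2q$, depending only on $q,a,b$, such that at every state*

$$\Big|\mathbb E\Delta_i-\frac{\delta^2}2\mathcal S_i(h-\xi)\Big|+r_i^2+(Q_\xi t_i-t_i)^2\le C\delta^3\rho_i^k.$$

*Proof.* Hold the field $\xi$ fixed and treat $\varepsilon\in[-1,1]$ as a free variable. All derivatives of $\tau$ are bounded. By Assumption 4.1 and the last bound in (7), the first six $\varepsilon$-derivatives of $\Delta_i$ are at most $C\rho_i^k\langle Z_{N(i)}\rangle^C$, with $k$ independent of $M$.

Also $\Delta_i=O(\varepsilon^3)$, and $\Delta_i$ is unchanged by $(\varepsilon,Z)\mapsto(-\varepsilon,-Z)$. So $\mathbb E\Delta_i$ is even in $\varepsilon$, and it equals its $\varepsilon^4$ term up to $C\varepsilon^6\rho_i^k$.

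To find that term, put $\mathsf a_i=\sum_j(v_i\partial_j^2v_i-v_j\partial_i^2v_j)$. The first term of (9) is

$$-\frac{\varepsilon^3}{12}w_i\nabla^2v_i[w,w]-\frac{\varepsilon^4}{24}w_i\nabla^3v_i[w,w,w]+O(\varepsilon^5).$$

We have $w=Z-\varepsilon v/2+O(\varepsilon^3)$ and $r_i=\varepsilon^3(v_i^3/(2c^2)-\xi_i)+O(\varepsilon^5)$. Gaussian moments give the following $\varepsilon^4$ coefficients in expectation.

- The first term of (9) gives
$$\sum_j\big(\tfrac1{24}v_i\partial_j^2v_i+\tfrac1{12}v_j\partial_i^2v_j-\tfrac18\partial_i\partial_j^2v_i\big)=-\tfrac18\mathcal S_i(\nabla\operatorname{tr}H)-\tfrac1{12}\mathsf a_i.$$
- The term $\frac12w_i(r_i+r_i')$ gives $\frac12\mathcal S_i(v^3/(2c^2)-\xi)$, with the cube taken coordinate-wise.
- The term $\frac18(t_i'^2-t_i^2)$ gives $\frac1{16}\sum_j(\partial_j^2-v_j\partial_j)v_i^2=\frac18\mathcal S_i(Hv)+\frac18\mathsf a_i$.
- The term $-T_i$ gives $-\frac1{24}\mathsf a_i$.

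Their sum is $\frac12\mathcal S_i(h-\xi)$.

Finally, $|r_i|\le C|s_i|^3+\varepsilon^3|\xi_i|$. The field $t$ and its first two derivatives are bounded by $\varepsilon$ times a polynomial. Since $\mathbb Ew=-t/2$, a second-order expansion bounds $|Q_\xi t_i-t_i|$ by $\varepsilon^3$ times a polynomial in $\rho_i$. Enlarging $k$ covers both terms. ∎

We now fix $M_0=k(b+q+6)$. Since $R_i\le K\langle u_i\rangle$, the first bound in (7) gives

$$R_i^q\big(|\nabla^l\xi_i|+|\nabla^l\psi_i|\big)\le CB,\qquad B:=\delta^{-1/k}\le\varepsilon^{-1}.\tag{10}$$

In the plain case set $B=0$. In both cases $|t_i|\le C$ everywhere.

The next lemma is effective where $\rho_i$ is large. Put

$$\sigma_i=\varepsilon\rho_i^q,\qquad\bar\sigma_i=\min(1,\sigma_i)\ge\varepsilon,\qquad\Lambda_i=\varepsilon^2\rho_i^{q-1}=\varepsilon\sigma_i/\rho_i.$$

Write $\lesssim$ for an inequality up to a factor $C\zeta^C$, where $\zeta=1+\max|Z_l|$ over sites within distance two of $i$.

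**Lemma A.2.** *For $j\in N(i)$, we have $|E_j|+|\nabla_ZE_j|\lesssim\bar\sigma_i\Lambda_i$. Moreover $|\mathbb EE_i|\le C(\bar\sigma_i^2\Lambda_i+\varepsilon^4B)$.*

*Proof.* Drop the index $i$ from $\sigma,\bar\sigma,\Lambda$. On the segment $[x,Y]$ we have $R_j\lesssim\rho_i$. Use (10) and $0\le1-\frac{d\tau}{ds}\le C\min(1,s^2)$. On that segment,

$$|t_j|\lesssim\bar\sigma,\qquad\varepsilon|\nabla t_j|\lesssim\Lambda,\qquad\varepsilon^2|\nabla^2s_j|\lesssim\varepsilon\Lambda,\qquad\varepsilon|\nabla r_j|\lesssim\bar\sigma^2\Lambda+\varepsilon^4B.$$

The trapezoid error $\bar s_j-(s_j+s_j')/2$ and its $Z$-gradient vanish when $s_j$ is affine, so both are $\lesssim\varepsilon\Lambda$. Also $|T_j|\le C\varepsilon\Lambda$ and $\varepsilon^4B\le\bar\sigma\Lambda$. Inserting these bounds in (9) proves the first claim. It also proves the second claim when $\sigma\ge1$.

Let $\sigma\le1$. The relevant coordinates of $w$ have first and third moments $O(\sigma)$. We bound the four terms of (9) in turn.

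- Expanding the first term one order further shows that its mean is $O(\sigma\varepsilon\Lambda+\varepsilon^2\Lambda)$.
- The second term is $\lesssim\sigma^2\Lambda+\varepsilon^4B$.
- In $t_i'^2-t_i^2$, the term linear in $w$ has mean $O(\sigma^2\Lambda)$. We have $\varepsilon^2|\nabla^2t_i|\lesssim\varepsilon\Lambda$ and $\Lambda\le\varepsilon\sigma$. So the remainder is $\lesssim\Lambda^2+\sigma\varepsilon\Lambda\lesssim\sigma^2\Lambda$.
- Finally, $|T_i|\le C\sigma\varepsilon\Lambda$.

Since $\varepsilon\le\sigma$, the second claim follows. ∎

### A.2 Acceptance at every state

Define

$$F_\xi(x)=\delta^2\mathcal S(\psi-\xi)(x),\qquad\mathcal B=[-4\log d,4\log d]^d.$$

**Lemma A.3.** *For every $x$, we have $\mathbb P_\xi(F_\xi(x)\le0)\ge\kappa$. If $|x-x'|\le\varepsilon$, then $|F_\xi(x)-F_\xi(x')|\le1$.*

*Proof.* In the plain case $F_\xi=0$. In the dithered case, let $y_n$ be the value at $x$ of $\mathcal S$ applied to the field $((1-\theta_i)\phi_n(u_i))_i$. Then $\mathcal S\psi\le\|\beta\|_2\|y\|_2$. When the dither is on, $\mathcal S\xi=A\sum_n\varsigma_ny_n$.

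The sum $\sum_n\varsigma_ny_n$ is symmetric, with variance $\|y\|_2^2$ and fourth moment at most $3\|y\|_2^4$. By Paley–Zygmund, it is at least $\|y\|_2/2$ with probability at least $3/32$. So $\kappa=3\varpi/32$ works.

By (10), each partial derivative of $F_\xi$ is at most $C\delta^2B$ in absolute value. Hence $\varepsilon|\nabla F_\xi|\le C\delta^2\sqrt d\to0$. ∎

**Lemma A.4.** *If $F_\xi(x)\le1$, then $\mathbb E\Delta\le C$ and $\mathbb P(\Delta\le C)\ge0.4$. If also $x\in2\mathcal B$, then $\mathbb P(\Delta\le C)\ge0.9$.*

*Proof.* Let $\omega(\sigma)=\min(\sigma^4,\sigma)$. Let $\Theta(\rho)=\min(1,\delta\rho^{aM})$ in the dithered case and $\Theta=1$ in the plain case. Thus $\theta_i$ is comparable to $\Theta(R_i)$. Put

$$\Gamma(\rho)=\Theta(\rho)\,\omega(\varepsilon\rho^q),\qquad e_i=\frac{\Gamma(\rho_i)}{\rho_i},\qquad\mathcal E=\sum_ie_i,\qquad\mathcal G=\sum_i\theta_i\,\omega(|s_i|).$$

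Here $\mathcal E$ will bound the errors, and $\mathcal G$ is the gain from taming.

*Step 1: the mean.* We claim that at every site

$$\mathbb E\Delta_i\le\frac{\delta^2}2\mathcal S_i(\psi-\xi)-\kappa\theta_i\omega(|s_i|)+Ce_i.\tag{11}$$

Suppose first that the chain is dithered and $\delta\rho_i^k\le1$. Then $\sigma_i\le1$ and $e_i=\Theta(\rho_i)\delta^2\rho_i^{4q-1}$. Since $aM\ge k$, we have $\delta^3\rho_i^k\le e_i$. Write $h=\psi+\theta h$ in Lemma A.1. By (3),

$$\frac{\delta^2}2\mathcal S_i(\theta h)=-\frac{\theta_is_i^4}{4c^2}+O\big(\delta^2\theta_i\rho_i^{3q}\big).$$

As $3q\le4q-1$, this gives (11).

In all other cases $\Theta(\rho_i)=1$ and $B\le\min(\rho_i,\varepsilon^{-1})$. Considering $\sigma_i\le1$ and $\sigma_i\ge1$ separately shows that $\varepsilon^4B\le e_i$ and $\bar\sigma_i^2\Lambda_i\le e_i$. Lemma A.2 then gives $|\mathbb EE_i|\le Ce_i$. By (10), $\delta^2|\mathcal S_i(\psi-\xi)|\le Ce_i$, and

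$$\mathbb E[w_ir_i]=-\tfrac12\tau(s_i)(s_i-\tau(s_i))+O(\varepsilon^4B)\le-\kappa\omega(|s_i|)+Ce_i.$$

This proves (11).

*Step 2: the gain absorbs the errors.* Assumption 4.1 gives $\langle x_i\rangle^q\le C(|v_i|+\rho_i^{q-1})$. The increasing function $\omega$ satisfies $\omega(2\sigma)\le16\omega(\sigma)$, and $\omega(\sigma/\rho)\le\omega(\sigma)/\rho$ for $\rho\ge1$. Therefore

$$\omega(\varepsilon\langle x_i\rangle^q)\le C\omega(|s_i|)+C\omega(\sigma_i)/\rho_i.$$

Multiply by $\Theta(\langle x_i\rangle)\le\min(C\theta_i,\Theta(\rho_i))$ and sum. This gives $\sum_i\Gamma(\langle x_i\rangle)\le C(\mathcal G+\mathcal E)$.

Now apply (6) to $\mathcal E$, and split the sum according to whether $\langle x_j\rangle\le L$:

$$\mathcal E\le K^3d\,\Gamma(L)+\frac CL(\mathcal G+\mathcal E).$$

For fixed $L$, the term $d\,\Gamma(L)$ is $O(d\delta^3)$ in the dithered case and $O(d\delta^2)$ in the plain case. It is bounded in both. Taking $L$ large and summing (11), we find that for every constant $C_0$ there is $C_1$ with

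$$\mathbb E\Delta\le\tfrac12F_\xi(x)+C_1-C_0\mathcal E.\tag{12}$$

*Step 3: fluctuations.* If $\sigma_i\le1$, then $(\bar\sigma_i\Lambda_i)^2=\delta\sigma_i^4/\rho_i^2\le e_i$, because $\Theta\ge\delta$. If $\sigma_i\ge1$, then $\Theta(\rho_i)=1$ and $\Lambda_i\le e_i$. Each $E_i$ is independent of all but at most $K^2$ of the others. By Lemma A.2,

$$\operatorname{Var}(\Delta-Z\cdot r)\le C\sum_i(e_i+e_i^2)\le C(1+\mathcal E)^2.$$

Chebyshev's inequality and (12), with $C_0$ large, give $\Delta\le Z\cdot r+C$ with probability at least $0.9$. Since $Z\cdot r\le0$ with probability at least $1/2$, we get $\mathbb P(\Delta\le C)\ge0.4$.

On $2\mathcal B$ we also have $r_i^2\le Ce_i$. In the dithered case this follows from Lemma A.1, since $\delta\rho_i^k\le1$ there. In the plain case it follows from $r_i^2\le C\sigma_i^6$ and $\sigma_i^2\rho_i\le1$. Thus $\operatorname{Var}\Delta\le C(1+\mathcal E)^2$, and Chebyshev's inequality applies to $\Delta$ itself. ∎

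Lemmas A.3 and A.4 show that $P$ accepts with probability at least some constant $a_0>0$ at every state.

### A.3 Recovery from the tails

Let $W(x)=\sum_i\cosh x_i$.

**Lemma A.5.** *There is a constant $L_0\ge1$ such that, for $L_0\le L\le\varepsilon^{-1}$ and $n\ge0$,*

$$P^nW\le e^{-\kappa\delta Ln}W+2de^L.\tag{13}$$

*Proof.* Fix $\xi$. Let $\alpha=\min(1,e^{-\Delta})$ and $\bar\alpha=\mathbb E\alpha$. Taylor's formula gives

$$\mathbb E[\alpha(\cosh Y_i-\cosh x_i)]\le\varepsilon\sinh x_i\,\big(\mathbb E[\alpha Z_i]-\bar\alpha t_i/2\big)+C\delta\cosh x_i.\tag{14}$$

The term $\mathbb E[\alpha Z_i]$ is the bias caused by the accept–reject step. Gaussian integration by parts gives

$$\mathbb E[\alpha Z_i]=-\mathbb E\big[\alpha\mathbf 1_{\Delta>0}(r_i+U_i)\big],\qquad U_i=\sum_{j\in N(i)}\partial_{Z_i}E_j.$$

Put $\lambda_i=\sigma_i\bar\sigma_i^2$. By Lemma A.2, $|U_i|\lesssim\lambda_i/\rho_i$.

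Call site $i$ *leading* if $|x_i|\ge\rho_i/2$ and $\rho_i$ exceeds a large constant. At a leading site, $\operatorname{sgn}(x_i)s_i\ge\kappa\sigma_i$. Hence

$$\operatorname{sgn}(x_i)t_i\ge\kappa\bar\sigma_i-C\varepsilon^2,\qquad\operatorname{sgn}(x_i)r_i\ge\kappa\lambda_i-C\varepsilon^2.$$

Using $(y-z)_+\le y^q/z^{q-1}$ for $y\ge0$ and $z>0$, we obtain

$$\operatorname{sgn}(x_i)\mathbb E[\alpha Z_i]\le C\varepsilon^2+\mathbb E(|U_i|-\kappa\lambda_i)_+\le C\varepsilon^2+C\lambda_i\rho_i^{-q}\le C\varepsilon.$$

At any other site, $\cosh x_i\le Ce^{\rho_i/2}$ and $|\mathbb E[\alpha Z_i]|+|t_i|\le C\varepsilon\rho_i^q$. In both cases (14) is at most

$$-\kappa\bar\alpha\,\delta\min(|x_i|,\varepsilon^{-1})\cosh x_i+C\delta e^{\rho_i}.$$

Sum over $i$ using (6), and average over $\xi$ using $\mathbb E_\xi\bar\alpha\ge a_0$. After renaming $\kappa$,

$$PW-W\le\delta\sum_i\big(C-2\kappa\min(|x_i|,\varepsilon^{-1})\big)\cosh x_i.$$

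Take $L_0\ge C/\kappa$ and split the sum at $|x_i|=L$. This gives $PW\le(1-\kappa\delta L)W+2\kappa\delta L\,de^L$, and iteration gives (13). ∎

We record three consequences.

**Recovery time.** Initially $W(x)\le de^{\|x\|_\infty}$. By (13) with $L=\varepsilon^{-1}$, the mean of $W$ falls to $3de^{1/\varepsilon}$ within $\lceil\|x\|_\infty/(\kappa\varepsilon)\rceil$ steps. Passing from $3de^{2L}$ to $3de^L$ takes $O(1/\delta)$ steps, and $O(\log d)$ such halvings reach $L_0$. Therefore

$$P^nW(x)\le Cd\qquad\text{for }n\ge C\big(\varepsilon^{-1}\|x\|_\infty+\delta^{-1}\log d\big).\tag{15}$$

**Stability.** If $\mu W\le Cd$, then $\sup_n\mu P^nW\le Cd$. By Markov's inequality, $\sup_n\mu P^n(\mathcal B^c)\le Cd^{-3}$.

**Equilibrium moments.** Normalize $V(0)=0$. Integrating Assumption 4.1 along rays and using (6) gives

$$\kappa\sum_i|x_i|^{q+1}-Cd\le V(x)\le CW(x).\tag{16}$$

Thus $\pi W<\infty$. By (13) and invariance, $\pi W\le Cd$, so $\pi(\mathcal B^c)\le Cd^{-3}$.

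### A.4 Entropy contraction

Write $D(\mu)=\mathrm{KL}(\mu\|\pi)$, and note that $W\ge d$. On $2\mathcal B$, the field $t$ has Lipschitz constant at most $C\varepsilon(\log d)^{q-1}\le1$.

**Lemma A.6.** *If $D(\mu)$ and $\mu W$ are finite, then $D(\mu P)\le(1-\kappa\delta)D(\mu)+C\mu W/d$.*

*Proof.* Fix $\xi$ and let $G=\{F_\xi\le0\}$. Suppose that $\mu(G)>0$, and put $\mu'=\mu(\cdot\mid G)$. Draw $X\sim\mu'$ and a proposal $Y=X+\varepsilon(Z-t(X)/2)$. Let $\nu$ be the law of $Y$, and set

$$U=\log(\nu/\pi),\qquad I=\mathbb E|\nabla U(Y)|^2.$$

Both $D(\nu)$ and $I$ are finite, because $\nu$ is a Gaussian convolution with all moments finite.

*Step 1: the proposal dissipates entropy.* Define the reverse noise $Z'$ by $X=Y+\varepsilon(Z'-t(Y)/2)$. Let $\mathcal K$ be the mean relative entropy of $\operatorname{law}(Z'\mid Y)$ with respect to $N(0,I_d)$. Compute in two ways the relative entropy of $\operatorname{law}(X,Y)$ with respect to $\pi(dy)Q_\xi(y,dx)$. With Lemma A.4, this gives

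$$D(\nu)+\mathcal K=D(\mu')+\mathbb E\Delta\le D(\mu')+C.\tag{17}$$

Talagrand's (1996) inequality bounds the squared quadratic Wasserstein distance to $N(0,I_d)$ by twice the relative entropy. Apply it conditionally on $Y$. It provides $Z''\sim N(0,I_d)$, independent of $Y$, with $\mathbb E|Z'-Z''|^2\le2\mathcal K$. Let $X''=Y+\varepsilon(Z''-t(Y)/2)$, which is a proposal from $Y$.

Differentiating the Gaussian convolution gives $\varepsilon\nabla\log\nu(Y)=-\mathbb E[Z\mid Y]$. Also $Z+Z'=(t(X)+t(Y))/2$. Therefore

$$\varepsilon\nabla U(Y)=\mathbb E\Big[Z'-Z''-\frac{t(X)-t(X'')}2\,\Big|\,Y\Big]+r(Y)-\frac12(Q_\xi t-t)(Y).$$

If $X,X''\in\mathcal B$, then $|t(X)-t(X'')|\le|Z'-Z''|$. Otherwise the difference is at most $C\sqrt d$. The latter event has probability at most $C\mu'W/d^4$, since $Q_\xi W\le CW$.

By Lemma A.1 and (6), the last two terms have mean square at most $C\delta^3\mu'W\le C\mu'W/d$. Hence $\delta I\le C\mathcal K+C\mu'W/d$. With (17),

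$$D(\nu)\le D(\mu')-\kappa\delta I+C\mu'W/d.\tag{18}$$

*Step 2: accepted proposals keep the gain.* By Lemma A.4, the acceptance probability $\bar\alpha(x)$ of $P_\xi$ is at least a constant $a_1>0$ on $G$. Independently *mark* an accepted move from $x\in G$ with probability $a_1/\bar\alpha(x)$. A marked move then has probability exactly $a_1$ from every $x\in G$.

Let $\nu_1$ be the law of $Y$ given a mark. Then $a_1\nu_1\le\nu$. The Gaussian Poincaré inequality gives $\mathbb E\operatorname{Var}(U(Y)\mid X)\le\delta I$. Since the marking probability is constant in $X$, Cauchy–Schwarz gives

$$D(\nu_1)\le\log\frac1{a_1}+\nu_1U\le\log\frac1{a_1}+D(\nu)+\frac{\sqrt{\delta I}}{a_1}.$$

We use this bound twice. With (18) and Young's inequality, it gives $D(\nu_1)\le D(\mu')-\kappa\delta I+C\mu'W/d$. With the log-Sobolev inequality, it gives $D(\nu_1)\le C(1+I)$. Eliminating $I$,

$$D(\nu_1)\le(1-\kappa\delta)D(\mu')+C\mu'W/d.\tag{19}$$

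*Step 3: the other moves cost at most $\log2$.* Let $(X_0,X_1)$ be one step of $P_\xi$ from $\mu$. Let $p_1=a_1\mu(G)$ be the probability of a mark, and let $p_0=1-p_1$. Let $D_1$ and $D_0$ be the relative entropies of $(X_0,X_1)$, given a mark and given no mark, with respect to $\pi(dx)P_\xi(x,dy)$.

The mark carries at most $\log2$ of mutual information, so $p_0D_0+p_1D_1\le D(\mu)+\log2$. Both marginals of the reference law are $\pi$. Hence $D_1\ge D(\mu')$, and the law of $X_1$ given no mark has relative entropy at most $D_0$. By convexity and (19),

$$D(\mu P_\xi)\le p_0D_0+p_1D(\nu_1)\le D(\mu)-\kappa\delta\,\mu(G)D(\mu')+C\mu W/d.$$

With $f=d\mu/d\pi$, we have $\mu(G)D(\mu')\ge\int_Gf\log f\,d\pi$. Thus

$$D(\mu P_\xi)\le D(\mu)-\kappa\delta\int_Gf\log f\,d\pi+C\mu W/d.$$

This also holds when $\mu(G)=0$, by invariance of $\pi$.

By Lemma A.3 and $f\log f\ge-1$, the $\xi$-average of the integral is at least $\kappa D(\mu)-1$. Since $D(\mu P)\le\mathbb E_\xi D(\mu P_\xi)$, the lemma follows. ∎

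### A.5 Proof of Theorems 4.3 and 4.4(i)

We use two published results.

**Isoperimetry** (Ledoux, 1994; Bakry & Ledoux, 1996). Suppose $H\succeq-KI$ and the log-Sobolev inequality holds with constant $K$. Then every Borel set $S$ has boundary measure at least $\kappa p\sqrt{\log(1/p)}$, where $p=\min(\pi(S),1-\pi(S))$ and $\kappa$ depends only on $K$.

**Conductance profile** (Andrieu et al., 2024, Corollary 16 and Theorem 8). Suppose $\pi$ satisfies this isoperimetric inequality. Let $\widetilde P$ be $\pi$-reversible and positive semidefinite. Suppose that $\|\widetilde P(x,\cdot)-\widetilde P(x',\cdot)\|_{\rm TV}\le1-\kappa$ whenever $|x-x'|\le\varepsilon/10$. Then its conductance profile satisfies $\Phi(p)\ge\kappa'\min(1,\varepsilon\sqrt{\log(1/p)})$, where $\kappa'$ depends only on the preceding constants. Moreover, an initial $\chi^2$-divergence $\chi_0\ge8$ falls to $\eta_0<8$ within

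$$2+4\int_{4/\chi_0}^{1/2}\frac{dp}{p\,\Phi(p)^2}+\frac{\log(8/\eta_0)}{\Phi(1/2)^2}\quad\text{steps.}\tag{20}$$

Let $C_2=2e^{L_0}$. Steps 1–3 show that, for some $n_*\le C\delta^{-1}\log d$,

$$\|P^{n_*}(x,\cdot)-\pi\|_{\rm TV}\le1/4\qquad\text{whenever }W(x)\le8C_2d.\tag{21}$$

*Step 1: reducing entropy to $O(1/\delta)$.* The first acceptance from such an $x$ occurs at a geometric time with parameter at least $a_0$. The state reached is independent of that time. Its law satisfies $\mu_0\le a_0^{-1}\mathbb E_\xi Q_\xi(x,\cdot)$.

Thus $\mu_0$ has density at most $a_0^{-1}(2\pi\delta)^{-d/2}$, and $\mu_0W\le Cd$. By (16), $D(\mu_0)\le Cd\log d$. By stability and Lemma A.6, the law $\mu_1$ after $C\delta^{-1}\log d$ further steps satisfies $D(\mu_1)\le C/\delta$.

With $f=d\mu_1/d\pi$, Markov's inequality gives $\mu_1(\log f>L)\le(D(\mu_1)+1)/L$. So $\mu_1$ is within total variation $0.05$ of a law whose density with respect to $\pi$ is at most $e^{C/\delta}$.

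*Step 2: nearby states overlap.* Let $y,y'\in2\mathcal B$ with $|y-y'|\le\varepsilon/10$. Their proposal means differ by at most $\varepsilon/5$. Their proposals therefore differ by at most $0.1$ in total variation.

By Lemma A.3, both $F_\xi(y)\le1$ and $F_\xi(y')\le1$ with probability at least $\kappa$. For such $\xi$, Lemma A.4 shows that the two accepted kernels share mass at least $e^{-C}(0.9-0.1-0.1)$. Hence $\|P(y,\cdot)-P(y',\cdot)\|_{\rm TV}\le1-\kappa$.

*Step 3: applying the profile bound.* We extend this overlap to all of $\mathbb R^d$ with an auxiliary kernel $\mathsf J$. From $y$, it draws $z\sim\pi$. If $y$ or $z$ lies outside $\mathcal B$, it moves to $z$ with probability $1/2$. In all other cases it stays at $y$.

The kernel $\mathsf J$ is reversible, so $\widetilde P=\mathsf JP^2\mathsf J$ is reversible and positive semidefinite. Two points within distance $\varepsilon/10$ are either both outside $\mathcal B$ or both in $2\mathcal B$. In the first case, $\mathsf J$ gives overlap $1/2$. In the second, $\mathsf J$ holds each point with probability at least $1/2$, and Step 2 applies. So $\widetilde P$ meets the hypothesis of the profile bound.

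For $\chi_0\le e^{C/\delta}$ and $\eta_0=0.01$, the expression (20) is at most $C\delta^{-1}\log d$. After that many steps of $\widetilde P$, the law started from $\mu_1$ is within $0.1$ of $\pi$.

Couple this chain with the $P^2$-chain until $\mathsf J$ first moves. By stability and $\pi(\mathcal B^c)\le Cd^{-3}$, such a move occurs with probability $O(\delta^{-1}d^{-3}\log d)=o(1)$. Allowing a constant number of steps for the first acceptance proves (21).

*Step 4: all starts and all accuracies.* We use the weighted coupling argument of Hairer & Mattingly (2011). Put $\overline W=W/d$. By (13), we may enlarge $n_*$ so that $P^{n_*}\overline W\le\overline W/4+C_2$. Define

$$\mathsf d(x,x')=\mathbf 1_{x\ne x'}(8C_2+\Sigma),\qquad\Sigma=\overline W(x)+\overline W(x').$$

Run two copies of the chain from $x\ne x'$ for $n_*$ steps.

- If $\Sigma\ge8C_2$, any coupling gives mean distance at most $10C_2+\Sigma/4\le\frac34\mathsf d(x,x')$.
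- If $\Sigma<8C_2$, then by (21) the copies can be made to meet with probability at least $1/2$. The mean distance is at most $6C_2+\Sigma/4\le\frac34\mathsf d(x,x')$.

Since $\pi W\le Cd$, iteration gives $\|\mu P^{nn_*}-\pi\|_{\rm TV}\le C(3/4)^n$ whenever $\mu W\le Cd$. Combining this with (15),

$$t_{\rm mix}(x,\eta)\le C\big(\varepsilon^{-1}\|x\|_\infty+\delta^{-1}\log d\,\log(1/\eta)\big).$$

Substituting the two values of $\delta$ proves both statements. ∎

## B Lower Bounds

**Proof of Theorem 4.4(ii).** At the origin, $t=0$ and $t_i'=\delta\lambda_iZ_i$, where $\lambda_i=\lambda_i(Y)$. Put $\delta_1=\min(1,\delta)$. By (8),

$$\Delta=\sum_iZ_i^2\Big(\frac{\delta(1-\lambda_i)}2+\frac{\delta^2\lambda_i^2}8\Big)\ge\frac{\delta_1^2}8|Z|^2.$$

The acceptance probability is therefore at most $(1+\delta_1^2/4)^{-d/2}\le e^{-\delta_1^2d/10}$. If $\delta\ge\sqrt{10\log d/d}$, this is at most $1/d$, and the chain needs $\Omega(d)$ steps to leave the origin.

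For smaller $\delta$, the proposal mean has norm at most $|x|$. So for $|x|^2\le d$,

$$\mathbb E(|Y|^2-|x|^2)_+\le2\sqrt{\delta d}+\delta d\le1+2\delta d.\tag{22}$$

Hence $\mathbb E\min(|X_n|^2,d)\le n(1+2\delta d)$. For large $d$, total variation error $1/4$ requires this expectation to be at least $d/2$. This gives the first bound.

For MALA, $\Delta=\frac\delta8(|Y|^2-|x|^2)$. The expected accepted increase of $|x|^2$ is thus at most $8/\delta$. Use this bound for $\delta\ge2/\sqrt d$, and (22) otherwise. For every step size, $\min(|x|^2,d)$ increases by at most $5\sqrt d$ in expectation. This gives the second bound. ∎

**Proof of Proposition 4.5.** Let $f$ be the one-variable function with $f(x_i)=h_i-\Xi(u_i)$. It is nonzero, and $f$ and $f'$ have polynomial growth. The function $(f'-V_1'f)e^{-V_1}=(fe^{-V_1})'$ has integral zero. It is not identically zero, since otherwise $f$ would be a nonzero multiple of $e^{V_1}$. So $f'(y)-V_1'(y)f(y)>0$ for some $y$.

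At $(y,\dots,y)$, Lemma A.1 gives $\mathbb E\Delta\ge\kappa\delta^2d-C\ge\kappa d^{1/3}$. The $\Delta_i$ are independent. By Lemmas A.1 and A.2, their $L^n$ norms are $O(\varepsilon^3)=O(d^{-1/2})$ for every $n$. Hence $\Delta-\mathbb E\Delta$ has bounded moments of every order. Markov's inequality shows that $\mathbb E\min(1,e^{-\Delta})$ decays faster than every power of $d$. ∎

## C A Dictionary for All Smooth Functions

Choose a smooth $\chi$, compactly supported in $(-\pi,\pi)^m$, with $\sum_{j\in\mathbb Z^m}\chi(u-j)^2=1$. Write $\operatorname{cas}=\cos+\sin$. For $j,n\in\mathbb Z^m$, set

$$\phi_{j,n}(u)=\langle j\rangle^b\langle n\rangle^{-(m+7)}\chi(u-j)\operatorname{cas}(n\cdot u).$$

Only boundedly many $j$ contribute at each $u$, and $\sum_n\langle n\rangle^{-m-1}<\infty$. So the growth condition in Assumption 4.2 holds.

Let $\mathsf h$ be any smooth function whose derivatives up to order $m+7$ are $O(\langle u\rangle^{b-m})$. On the cube $j+(-\pi,\pi)^m$, expand $\chi(u-j)\mathsf h(u)=\sum_n\gamma_{j,n}\operatorname{cas}(n\cdot u)$. Parseval's identity gives

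$$\sum_n\gamma_{j,n}^2\langle n\rangle^{2(m+7)}\le C\langle j\rangle^{2(b-m)}.$$

Multiply each expansion by $\chi(u-j)$ and sum over $j$. This gives $\mathsf h=\sum_{j,n}\beta_{j,n}\phi_{j,n}$ with $\beta_{j,n}=\gamma_{j,n}\langle n\rangle^{m+7}\langle j\rangle^{-b}$. Finally, $\|\beta\|_2^2\le C\sum_j\langle j\rangle^{-2m}<\infty$.
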